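# The number of Markov states for temporal graph reproduction with RWIG

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Random Walkers Induced temporal Graph (RWIG) model, $M$ independent walkers are linked whenever they occupy the same Markov state. Shvydun, Almasan and Van Mieghem showed that $pM$ states suffice to reproduce any $p$-periodic sequence of unions of disjoint cliques, and asked for the minimal number. We study the worst case $N^*(M,p)$ of this minimum, for exact reproduction with one policy per walker. For all $p$, we prove that $N^*(M,p)$ equals $M+p+p\min(\sqrt M,M/\log_2p)$ up to a factor $M^{o(1)}$. As $M\to\infty$, it is asymptotic to $\max(M,p\sqrt M)$ if $\log_2p\le M^{1/17}$, and to $2pM/\log_2p$ if $M^{1/2+\varepsilon}\le\log_2p=o(M)$ for a fixed $\varepsilon>0$. The same results hold for non-periodic sequences of length $p$.

**Index Terms**—Temporal Networks, RWIG, Periodic Sequences, Minimal Realization, Graph Colouring, Covering Arrays.

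## 1 INTRODUCTION

Generative models of temporal networks [1] explain observed contacts by a hidden process. A model with enough hidden states can store any observation. The number of states that it needs is therefore a basic measure of its descriptive power.

In the *Random Walkers Induced temporal Graph (RWIG)* model of Almasan et al. [2], the hidden states are $N$ locations. Each of $M$ walkers moves among them according to its own Markov policy, and walkers at the same location are in contact. Shvydun, Almasan and Van Mieghem [3] studied the inverse problem. They proved that every $p$-periodic sequence of unions of disjoint cliques can be reproduced exactly, by giving each clique of one period its own state [3, Lemma 6]. This takes up to $pM$ states. They then asked how few states suffice [3, Section 5] and gave a heuristic without a bound on its savings.

Two features make the question difficult. A location can host different cliques at different times, but only if each visitor still knows where to go next. In addition, a walker need not have the period of the sequence, and may even stand still while the others come and go. A lower bound must exclude all such economies.

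We answer the worst-case form of the question. Let $N^*(M,p)$ be the least number of states that suffices for every $p$-periodic sequence. All logarithms have base 2. The contributions are as follows.

- We determine $N^*(M,p)$ for all $p$, up to a factor $M^{o(1)}$.
- A greedy algorithm always uses at most $\max(M+p-1,\,p\sqrt M)$ states. If $M\to\infty$ and $\log p\le M^{1/17}$, then this is optimal in the worst case, including the leading constant.
- Very long periods force a further saving. If $M^{1/2+\varepsilon}\le\log p=o(M)$, then $N^*(M,p)=(2+o(1))\,pM/\log p$.

The upper bound for long periods uses the exterior algebra method that Lovász [4] developed for set-pair problems of the type of Bollobás [5]. The lower bounds use covering arrays [6], also known as qualitatively independent partitions. Gargano, Körner and Vaccaro [7] found the asymptotic size of these arrays for a fixed alphabet. Alon and Alweiss [8] gave a quantitative version of that method for a related problem; see also [9]. Our alphabet grows too fast for those results, so we prove the two estimates that we need as auxiliary lemmas. One of them combines the method of [7] with the spheres of Behrend [10].

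Section 2 defines the problem and states the main theorem. Section 3 constructs small Markov graphs, and Section 4 constructs sequences that require large ones. Section 5 combines the bounds, and Section 6 discusses their limits. The appendices contain the notation and the longer proofs.

## 2 RANDOM WALKERS INDUCED TEMPORAL GRAPH (RWIG)

### 2.1 Temporal networks

Let $G_0,\dots,G_{K-1}$ be graphs on the walkers $w_1,\dots,w_M$, with $M\ge2$ and adjacency elements $a_{ij}[k]$. Each $G_k$ is a union of disjoint cliques or, equivalently, a partition of the walkers. By a *clique* of $G_k$ we always mean a connected component, possibly a single walker.

For $2\le p\le K$, the sequence is *$p$-periodic* if $G_{k+p}=G_k$ whenever both graphs are defined. We allow $K=p$, in which case the sequence is arbitrary.

### 2.2 Description of RWIG

Walker $w_i$ has an initial distribution $s_i[0]$ on $N$ states and an $N\times N$ stochastic matrix $P_i$, its *policy*. Its state at discrete time $k$ is $X_i[k]$. The walkers are independent, and the policies may differ. RWIG *reproduces* the sequence if
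$$\Pr\big[X_i[k]=X_j[k]\big]=a_{ij}[k]\qquad\text{for all }i\ne j\text{ and }0\le k<K .$$
This is the condition $MSE_{link}=0$ of [3]. It says that the given sequence is generated with probability one.

**Definition 1.** $N^*(M,p)$ is the least $N$ such that every $p$-periodic sequence on $M$ walkers can be reproduced by RWIG with $N$ states.

Our upper bounds reproduce the infinite periodic extension, and our lower bounds use only $G_0,\dots,G_{p-1}$. Hence all results also hold for each fixed length $K\ge p$.

### 2.3 The minimal number of states

Define
$$\Phi(M,p)=M+p+p\min\Big(\sqrt M,\frac{M}{\log p}\Big),\qquad \omega(M)=2^{C_1\sqrt{\log M\,\log\log M}}=M^{o(1)},$$
where $C_1$ is the absolute constant of Lemma 5 below.

**Theorem 1.**

*1) There are absolute constants $c,C>0$ such that, for all $M\ge4$ and $p\ge2$,*
$$\frac{c\,\Phi(M,p)}{\omega(M)}\le N^*(M,p)\le C\,\Phi(M,p).$$
*The factor $\omega(M)$ can be omitted if $\log p\ge\omega(M)\sqrt M$.*

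*2) Let $M\to\infty$ and $p=p(M)\ge2$. Then*
$$N^*(M,p)=(1+o(1))\cdot\begin{cases}\max(M,\,p\sqrt M)&\text{if }\log p\le M^{1/17},\\[1mm] 2pM/\log p&\text{if }\omega(M)\sqrt M\le\log p=o(M),\\[1mm] p&\text{if }p/(M2^M)\to\infty.\end{cases}$$

Theorem 1 is proved in Section 5.

## 3 REPRODUCING PERIODIC SEQUENCES WITH FEW STATES

### 3.1 Sharing states between cliques

A *meeting* is a pair $(k,A)$, where $0\le k<p$ and $A$ is a clique of $G_k$. Its *size* is $|A|$, so the sizes of all meetings sum to $pM$. A colouring of meetings is *proper* if any two meetings with the same colour have different times and disjoint cliques.

**Lemma 1.** *If the meetings of a $p$-periodic sequence have a proper colouring with $N$ colours, then RWIG reproduces the sequence with $N$ states.*

*Proof.* The states are the colours. Let $x_i[k]$ be the colour of the meeting that contains $w_i$ at time $k$. The states $x_i[0],\dots,x_i[p-1]$ are distinct. Let $P_i$ permute them cyclically and fix all other states, and start $w_i$ in $x_i[0]$. Simultaneous meetings have different colours, so two walkers share a state exactly when they share a clique. $\square$

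**Algorithm 1** (Largest meeting first)

1. Sort the meetings by non-increasing size.
2. In this order, give each meeting the least positive integer that keeps the colouring proper.
3. Return the policies of Lemma 1.

**Theorem 2.** *For every $p$-periodic sequence on $M$ walkers, Algorithm 1 uses at most $\max(M+p-1,\,p\sqrt M)$ states.*

*Proof.* Consider a meeting $(k,A)$ of size $r$. All meetings coloured before it have size at least $r$. At most $M/r-1$ of them have time $k$. At any other time, at most $\min(r,M/r)$ of them intersect $A$. The colour of $(k,A)$ is therefore at most
$$\frac Mr+(p-1)\min\Big(r,\frac Mr\Big).$$
For $r\ge\sqrt M$, this is at most $p\sqrt M$. On $[1,\sqrt M]$, it is a convex function of $r$ with end values $M+p-1$ and $p\sqrt M$. $\square$

**Example 1.** An hourly contact schedule of $M=10{,}000$ people that repeats weekly has $p=168$. The construction of [3, Lemma 6] may use $1{,}680{,}000$ states. Algorithm 1 never uses more than $16{,}800$.

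### 3.2 Long periods

Two further savings appear when $p$ is large. First, small cliques must recur, and recurring cliques are cheap.

**Lemma 2.** *A family of meetings in which only $F$ distinct cliques occur has a proper colouring with $p+MF$ colours. In particular, $N^*(M,p)\le p+M2^M$.*

*Proof.* Take the colours $0,\dots,p-1$, together with $M$ private colours for each distinct clique. Allow a meeting $(k,A)$ to use the private colours of $A$, and every colour $l$ such that $(l,A)$ belongs to the family.

Colour greedily, so that meetings with the same time or the same clique receive different colours. If $A$ occurs $m$ times, then $m+M$ colours are allowed and at most $(m-1)+(M-1)$ are blocked. The process therefore succeeds.

Two meetings with the same colour have different times and different cliques. Their colour is thus some $l\in\{0,\dots,p-1\}$. Both cliques belong to $G_l$, so they are disjoint. $\square$

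Second, cliques of moderate size need not recur, but disjoint ones can always be found at different times.

**Lemma 3.** *Let $t\ge2$ and $r\ge1$ be integers. For each $k$ in a finite set $I$, let $A_k^1,\dots,A_k^t$ be pairwise disjoint sets of size at most $r$. If $|I|>t\binom{tr}{r}$, then there are distinct $k_1,\dots,k_t\in I$ such that $A_{k_1}^1,\dots,A_{k_t}^t$ are pairwise disjoint.*

Lemma 3 is proved in Appendix B.1. For $t=2$, it shows that meetings of size below roughly $\frac12\log p$ can be paired. Each graph $G_k$ has at most about $2M/\log p$ larger cliques, which explains the constant 2 in Theorem 1. Smaller meetings can be more numerous, but they can be put into larger groups.

**Theorem 3.** *Let $p\ge M^8$ and $\lambda=\log(p/M^3)$. Then*
$$N^*(M,p)\le\frac{2pM}{\lambda}+p\Big(6+4\log\Big(1+\frac M\lambda\Big)\Big).$$

Theorem 3 is proved in Appendix B.2.

## 4 SEQUENCES THAT REQUIRE MANY STATES

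### 4.1 Forcing distinct states

**Definition 2.** A *covering array* (of strength two) over $q$ symbols is a matrix in which any two distinct columns display each of the $q^2$ ordered pairs of symbols in some row. $\mathrm{CAN}(p,q)$ is the least number of rows of a covering array with $p$ columns.

If the rows are walkers, then each column defines a contact graph with $q$ cliques, and cliques of different columns always intersect. No two of these meetings can share a colour. This alone does not bound the number of states, because a walker may revisit a state within one period. We exclude such revisits by inserting $O(\sqrt p)$ complete graphs.

**Theorem 4.** *For all $M,p\ge2$, we have $N^*(M,p)\ge\max(M,p-1)$. If $q\ge2$ and $\mathrm{CAN}(p,q)\le M$, then*
$$N^*(M,p)\ge q\big(p-2\lceil\sqrt p\,\rceil\big).$$

*Proof.* A graph without links requires $M$ states.

Suppose that RWIG reproduces $G_0,\dots,G_{p-1}$. For each walker, choose an initial state of positive probability, and for each state choose a successor of positive transition probability. Let $x_i[k]$ be the resulting trajectories. By independence, they occur jointly up to time $p-1$ with positive probability, so they generate the given graphs. They satisfy
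$$x_i[k]=x_i[k+\Delta]\ \Longrightarrow\ x_i[t]=x_i[t+\Delta]\quad\text{for all }t\ge k.\tag{1}$$

*Claim.* If $G_{p-1}$ differs from all earlier graphs, then no walker occupies the same state at two times $t<t+\Delta\le p-1$ at which the graph is complete.

Indeed, if one walker does so, then all walkers do so. By (1), we obtain $G_{p-1-\Delta}=G_{p-1}$, a contradiction.

Apply the claim to $p-1$ complete graphs followed by a graph without links. This gives $N^*(M,p)\ge p-1$.

For the last statement, let $s=\lceil\sqrt p\,\rceil$ and assume $p>2s$. Call a time $k$ *free* if $0\le k\le p-2-s$ and $s$ does not divide $k$. There are at least $(p-1-s)-(s-1)=p-2s$ free times.

Take a covering array with $M$ rows, adding arbitrary rows if necessary. Assign distinct columns to the free times and to time $p-1$. Let all other graphs be complete. Then $G_{p-1}$ differs from all earlier graphs.

Suppose that meetings at two free times $k<l$ use the same state. Their cliques share a walker $w_i$, so $x_i[k]=x_i[k+\Delta]$ with $\Delta=l-k$. The $s$ consecutive integers
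$$p-1-s-\Delta,\ \dots,\ p-2-\Delta$$
contain a multiple $t$ of $s$. We have $t>k$, because $l\le p-2-s$. The graph $G_t$ is complete since $s$ divides $t$. The graph $G_{t+\Delta}$ is complete since $p-1-s\le t+\Delta\le p-2$. By (1), $x_i[t]=x_i[t+\Delta]$, which contradicts the claim.

Hence all meetings at free times use distinct states, and there are at least $q(p-2s)$ of them. $\square$

### 4.2 Covering arrays with a growing alphabet

Clearly $\mathrm{CAN}(p,q)\ge q^2$. For fixed $q$ and $p\to\infty$, it is known [7] that $\mathrm{CAN}(p,q)=(1+o(1))\frac q2\log p$. To apply Theorem 4, we need estimates in which $q$ grows with $M$.

**Lemma 4.** *If $q\to\infty$ and $1\le\log p\le q^{0.12}$, then $\mathrm{CAN}(p,q)=(1+o(1))q^2$.*

**Lemma 5.** *There are absolute constants $q_1$ and $C_1$ such that, for all $q\ge q_1$ and $p\ge2$,*
$$\mathrm{CAN}(p,q)\le\Big(1+\frac{C_1}{\log q}\Big)\frac q2\log p+q^2\,2^{C_1\sqrt{\log q\,\log\log q}}.$$

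Lemmas 4 and 5 are proved in Appendices C and D. We take $q_1\ge4$ large enough that $\log q_1\ge C_1$.

## 5 PROOF OF THE MAIN THEOREM

*Upper bound in part 1.* Theorem 2 gives $N^*=O(M+p\sqrt M)$. If $p<M^8$, then $\sqrt M=O(M/\log p)$, so this bound is $O(\Phi)$. If $p\ge M^8$, then $\lambda\ge\frac58\log p$, and Theorem 3 gives $N^*=O(p+pM/\log p)$. The smaller of the two bounds is $O(\Phi)$.

*Lower bound in part 1.* Let $\mu=\min(\sqrt M/\omega(M),\,M/\log p)$ and $q=\lfloor\mu/2\rfloor$. If $q\ge q_1$ and $p\ge25$, then Lemma 5 gives
$$\mathrm{CAN}(p,q)\le q\log p+q^2\omega(M)\le M,$$
and Theorem 4 gives $N^*\ge qp/2\ge p\mu/8$. Otherwise $p\mu=O(M+p)$. Since $N^*\ge\max(M,p-1)$, in both cases $N^*\ge c(M+p+p\mu)$. This is at least $c\,\Phi/\omega(M)$, and it equals $c\,\Phi$ if $\log p\ge\omega(M)\sqrt M$.

*First range of part 2.* The upper bound is Theorem 2. If $p\le\sqrt M$, then $N^*\ge M$ is the required lower bound. If $p>\sqrt M$, fix $\varepsilon\in(0,1)$ and let $q=\lfloor(1-\varepsilon)\sqrt M\rfloor$. Since $1/17<0.06$, we have $\log p\le q^{0.12}$ for large $M$. Lemma 4 gives $\mathrm{CAN}(p,q)\le M$, and Theorem 4 gives $N^*\ge(1-\varepsilon-o(1))p\sqrt M$.

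*Second range of part 2.* Here $\lambda=(1-o(1))\log p$ and $M/\lambda\to\infty$, so Theorem 3 gives the upper bound. Fix $\varepsilon\in(0,1)$ and let $q=\lfloor2(1-\varepsilon)M/\log p\rfloor$. Then $q\to\infty$ and $q\le2\sqrt M/\omega(M)$. For large $M$, Lemma 5 gives
$$\mathrm{CAN}(p,q)\le(1-\varepsilon+o(1))M+\frac{4M}{\omega(M)}\le M .$$
Theorem 4 gives $N^*\ge(1-\varepsilon-o(1))\,2pM/\log p$.

*Third range of part 2.* Theorem 4 and Lemma 2 give $p-1\le N^*\le p+M2^M$. $\square$

## 6 DISCUSSION

For $p\ge\sqrt M$, the worst-case cost of exact reproduction has three regimes. RWIG needs about $\sqrt M$ states per time slot until $\log p$ reaches $M^{1/2+o(1)}$. The cost then falls as $2M/\log p$, and it finally reaches one state per time slot. Stochastic policies give no advantage in the worst case, and neither do walkers with other periods, up to the precision of Theorem 1. The lower bounds allow both, while the upper bounds use only permutation matrices and walkers of period $p$.

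Theorem 1 leaves two gaps. For $M^{1/17}<\log p<\omega(M)\sqrt M$, our bounds differ by a factor $O(\omega(M))$. The exponent $1/17$ comes only from Lemma 4, and any improvement of that lemma carries over directly. For $\log p=\Theta(M)$ below the third range, we obtain the order of $N^*$ but not its leading constant.

The results concern the worst case and exact reproduction. A particular sequence may need far fewer states, and Algorithm 1 need not attain its minimum. The trade-off between the number of states and a non-zero mean squared error is a natural next question.

## APPENDIX A: SYMBOLS

| Symbol | Meaning |
|---|---|
| $M$, $N$, $p$ | number of walkers, number of Markov states, period |
| $G_k$ | contact graph at discrete time $k$ |
| $P_i$, $X_i[k]$ | policy and state of walker $w_i$ |
| $(k,A)$ | meeting: a clique $A$ of $G_k$ together with its time |
| $N^*(M,p)$ | worst-case minimal number of states |
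| $\mathrm{CAN}(p,q)$ | least number of rows of a covering array with $p$ columns and $q$ symbols |
| $\mathbb F_\ell$, $\mathbb Z_Q$ | field of order $\ell$, integers modulo $Q$ |
| $\log$, $e$ | logarithm with base 2, Euler's number |

Other letters are local to the proof in which they appear.

## APPENDIX B: RWIG FOR LONG PERIODS

### B.1 Proof of Lemma 3

Add $t$ disjoint sets $Y_1,\dots,Y_t$, each with $r$ new elements. Pad every $A_k^a$ to size exactly $r$ with elements of $Y_a$. For fixed $k$ the sets remain disjoint, so it suffices to prove the lemma for the padded sets.

Assign to each element a vector in $\mathbb R^{tr}$, such that the vectors of any $tr$ distinct elements are linearly independent. Let $\xi_k^a\in\bigwedge^r\mathbb R^{tr}$ be the exterior product of the vectors of $A_k^a$, in any order. Then
$$\xi_{k_1}^1\wedge\dots\wedge\xi_{k_t}^t\ne0\iff A_{k_1}^1,\dots,A_{k_t}^t\text{ are pairwise disjoint}.\tag{2}$$

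We choose disjoint sets $I_1,\dots,I_t\subseteq I$ successively. Let $J_a=I\setminus(I_1\cup\dots\cup I_{a-1})$. Choose $I_a\subseteq J_a$ such that $(\xi_k^a)_{k\in I_a}$ is a basis of the span of $(\xi_k^a)_{k\in J_a}$. Since $|I_a|\le\binom{tr}{r}$, some $k_0\in I$ lies in none of the sets $I_a$.

For each $a$, the vector $\xi_{k_0}^a$ is a linear combination of $(\xi_k^a)_{k\in I_a}$. Expand the non-zero product $\xi_{k_0}^1\wedge\dots\wedge\xi_{k_0}^t$ accordingly. Some term $\xi_{k_1}^1\wedge\dots\wedge\xi_{k_t}^t$ with $k_a\in I_a$ is non-zero. The indices $k_a$ are distinct, and (2) completes the proof. $\square$

### B.2 Proof of Theorem 3

*Parameters.* Let $T$ be the least power of two with $T\ge4$ and $T\lambda\ge M\log(eT)$. Since $\lambda\ge5\log M\ge\log(2eM)$, the power of two in $(M,2M]$ satisfies these conditions. Since $\log(et)\le2\sqrt t$ for $t\ge4$, so does every power of two $t\ge\max(4,\,4M^2/\lambda^2)$. Hence
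$$T\le2M\qquad\text{and}\qquad\log T\le3+2\log(1+M/\lambda).\tag{3}$$

Define the decreasing thresholds
$$r_2=\frac\lambda2,\qquad r_t=\frac{\lambda}{\log(et)}\quad\text{for }t=4,8,\dots,T.$$
The estimates $\binom{2r}{r}\le4^r$ and $\binom{tr}{r}\le(et)^r$ give
$$\binom{t\lfloor r_t\rfloor}{\lfloor r_t\rfloor}\le2^\lambda.\tag{4}$$
We colour the meetings in stages $T,T/2,\dots,2,1$, with new colours in each stage.

*Stage $T$.* Let $F$ be the number of sets of at most $r_T$ walkers. Since $M/T\le r_T$,
$$F\,T^{-r_T}\le\sum_{j=0}^M\binom MjT^{-j}\le e^{M/T}\le e^{r_T},$$
so $F\le(eT)^{r_T}=2^\lambda$. By Lemma 2, we colour all meetings of size at most $r_T$ with at most $p+M2^\lambda$ colours.

*Stages $t=T/2,\dots,2$.* Call an uncoloured meeting *eligible* if its size is at most $r_t$. Call a time *busy* if it has at least $t$ eligible meetings.

While more than $t2^\lambda$ times are busy, Lemma 3 and (4) provide $t$ eligible meetings with distinct times and disjoint cliques. Give them one new colour, and charge $1/t$ to each of them.

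When at most $t2^\lambda$ times are busy, give every eligible meeting at a busy time its own colour, without charge. This takes at most $Mt2^\lambda$ colours. Afterwards, every time has fewer than $t$ uncoloured meetings of size at most $r_t$.

*Stage 1.* Give every remaining meeting its own colour and charge it 1.

*Counting the colours.* The colouring is proper. By (3), the number of colours that are not paid for by charges is at most
$$p+M2^\lambda(1+2+\dots+T/2)\le p+2M^2\cdot\frac{p}{M^3}\le2p .$$

Consider a meeting $(k,A)$ that is charged in stage $t\le T/2$.

- Suppose that $|A|>r_{2t}$. Its charge is at most $|A|/(tr_{2t})\le2|A|/\lambda$, because $r_2=\lambda/2$ and $\log(2et)\le2t$ for $t\ge2$. These charges sum to at most $2pM/\lambda$.
- Suppose that $|A|\le r_{2t}$. Then $t\le T/4$, and the meeting was left over from stage $2t$. Each time has fewer than $2t$ such meetings. These charges sum to at most $2p$ in each of $\log T-1$ stages.

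The total number of colours is thus at most $2pM/\lambda+2p\log T$. Lemma 1 and (3) complete the proof. $\square$

## APPENDIX C: PROOF OF LEMMA 4

Merging symbols shows that $\mathrm{CAN}(p,q)$ is non-decreasing in $q$. It is also non-decreasing in $p$. We use both facts here and in Appendix D.

Let $\mathbb F=\mathbb F_{64}$. A *$(D,m,n)$-scheme* is a list of at most $n$ linear maps $R:\mathbb F^D\to\mathbb F^m$ such that, for every $x\ne0$, the values $R(x)$ cover $\mathbb F^m$.

A scheme gives a covering array with $64^D$ columns, $64^m$ symbols and at most $n64^m$ rows. Its entry in row $(R,g)$, with $g\in\mathbb F^m$, and column $x$ is $R(x)+g$. The multiplications in the field of order $64^m$ form an $(m,m,64^m)$-scheme.

### C.1 Enlarging a scheme

**Lemma 6.** *Let $i\ge1$ be an integer, $k=23i$ and $\theta=23e/64<1$. Suppose that a $(D,m,n)$-scheme exists, where $m\ge k$ and $2^{6i}$ divides $D$. Then there is a $(2^{17i}D,\ m+k,\ (1+2\theta^i)64^kn)$-scheme.*

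*Proof.* Identify $\mathbb F^k$ with the field of order $64^k$, with product $*$ and standard basis $b_1,\dots,b_k$. Let $\pi:\mathbb F^m\to\mathbb F^k$ be the projection on the first $k$ coordinates. We apply the given maps $R$ to vectors of length less than $D$ by padding with zeros.

Let $d=D/2^{6i}$. The domain of the new scheme is the space of multilinear polynomials $x(z_1,\dots,z_k)$ with coefficients in $\mathbb F^d$. It has dimension $2^kd=2^{17i}D$. For $t\in\mathbb F^k$, write
$$x=\sum_{J\subseteq\{1,\dots,k\}}x_{J,t}\prod_{j\in J}(z_j-t_j).$$
Each $x_{J,t}\in\mathbb F^d$ is a linear function of $x$. We use three families of linear maps into $\mathbb F^m\times\mathbb F^k$.

a) For each $t\in\mathbb F^k$ and each $R$, map $x$ to $(\mu,\,t*\pi(\mu))$, where $\mu=R\big((x_{J,t})_{|J|<i}\big)$. There are at most $(ek/i)^i\le2^{6i}$ sets $J$ with $|J|<i$, so the argument of $R$ has length at most $D$.

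b) For each $J$ with $|J|\ge i$, each choice of $(t_j)_{j\notin J}$ and each $R$, substitute $z_j=t_j$ in $x$ for all $j\notin J$. Let $y$ be the resulting coefficient of $\prod_{l\in J}z_l$. For $j\in J$, let $-y_j$ be the coefficient of $\prod_{l\in J\setminus\{j\}}z_l$. For $j\notin J$, let $y_j=t_jy$. Map $x$ to
$$\Big(R(y),\ \sum_{j=1}^kb_j*\pi(R(y_j))\Big).$$

c) Fix a linear isomorphism $\iota:\mathbb F^m\to\ker\pi\times\mathbb F^k$. For each $J$ and each $R$, map $x$ to $\iota(R(x_{J,0}))$.

Let $x\ne0$, and let $(\mu,\tau)\in\mathbb F^m\times\mathbb F^k$ be a target. If $\pi(\mu)=0$, then a map in c) attains it. Otherwise, write $\tau=t*\pi(\mu)$, and let $J$ be a smallest set with $x_{J,t}\ne0$. If $|J|<i$, then a map in a) attains the target.

If $|J|\ge i$, then by the minimality of $J$, the substitution in b) turns $x$ into $x_{J,t}\prod_{j\in J}(z_j-t_j)$. Thus $y=x_{J,t}\ne0$, and $y_j=t_jy$ for every $j$. Choose $R$ with $R(y)=\mu$. The corresponding map in b) takes the value $(\mu,\,t*\pi(\mu))$.

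The number of maps is at most
$$64^kn\Big(1+\sum_{j\ge i}\binom kj64^{-j}+32^{-k}\Big).$$
Finally, $32^{-k}\le\theta^i$ and
$$\sum_{j\ge i}\binom kj64^{-j}\le\Big(\frac{23}{64}\Big)^i\sum_{j=0}^k\binom kj23^{-j}\le\theta^i.\qquad\square$$

### C.2 Iteration and arbitrary alphabets

Fix $\varepsilon>0$, and choose $i_0\ge1$ with $\prod_{i\ge i_0}(1+2\theta^i)\le1+\varepsilon$. Start with the multiplication scheme for $D_{i_0}=m_{i_0}=2^{6i_0}$. Apply Lemma 6 for $i=i_0,i_0+1,\dots$, so that
$$D_{i+1}=2^{17i}D_i,\qquad m_{i+1}=m_i+23i .$$
By induction, $2^{6i}$ divides $D_i$ and $m_i\ge23i$, as Lemma 6 requires.

Put $v_i=64^{m_i}$. We obtain covering arrays with $v_i$ symbols, $64^{D_i}$ columns and at most $(1+\varepsilon)v_i^2$ rows. As $i\to\infty$, we have $D_i=v_i^{17/138+o(1)}$ and $v_{i+1}=v_i^{1+o(1)}$.

Given a large $q$, take the largest $i$ with $v_i\le q/\log q$. Then $v_i=q^{1-o(1)}$. Since $17/138>0.12$, this array has at least $p$ columns.

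Fix a power of two $\kappa$ with $\kappa/(\kappa-1)\le1+\varepsilon$. Take $u=\lceil\kappa q/v_i\rceil$ disjoint groups of $v_i/\kappa$ symbols. Then $u\to\infty$, and the total number of symbols lies between $q$ and $(1+o(1))q$.

Erdős and Hanani [11] proved that, for fixed $\kappa$ and $u\to\infty$, all pairs of a $u$-set can be covered by $(1+o(1))u^2/(\kappa(\kappa-1))$ subsets of size $\kappa$. Apply this to the groups. Each chosen subset of groups comprises $v_i$ symbols. Write a copy of our array over each of these alphabets, and stack the copies. Every pair of symbols lies in one of the alphabets, so
$$\mathrm{CAN}(p,q)\le(1+o(1))\frac{u^2}{\kappa(\kappa-1)}(1+\varepsilon)v_i^2\le\big((1+\varepsilon)^2+o(1)\big)q^2 .$$
Since $\varepsilon$ is arbitrary and $\mathrm{CAN}(p,q)\ge q^2$, Lemma 4 follows. $\square$

## APPENDIX D: PROOF OF LEMMA 5

### D.1 Meeting many requirements at once

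In the method of [7], as presented in [8], a word is a chain of blocks. The first and the last block in which two words differ meet two different requirements. We arrange the blocks in a box of higher dimension. Each point of a Behrend sphere [10] then selects its own extreme block.

**Lemma 7.** *Let $s,y\ge2$ be integers, let $X$ be a finite non-empty set, and let $f_1,\dots,f_s:X\to\mathbb Z_Q$. There are positive integers $h\le\sqrt{\log s}+3$ and $n\le s\,y^{12}\,2^{6\sqrt{\log s\log y}}$, and a set $\mathcal C\subseteq X^n$, such that*

1. *$\log|\mathcal C|\ge n\log|X|-n(1+1/y)^h\log Q$;*
2. *for all distinct $x,x'\in\mathcal C$ and every $\alpha\in\{1,\dots,s\}$, some position $u$ has $x_u\ne x'_u$ and $f_\alpha(x_u)=f_\alpha(x'_u)$.*

*Proof.* Let $\rho=\sqrt{\log s/\log y}$, $h=\lceil\rho\rceil+2$ and $b=\lceil(hs)^{1/(h-2)}\rceil$. The $b^h$ points of $\{0,\dots,b-1\}^h$ have at most $hb^2$ different norms. Hence there are $s$ distinct points $v_1,\dots,v_s$ among them with the same Euclidean norm. They satisfy
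$$\langle v_\beta,v_\alpha\rangle<\langle v_\alpha,v_\alpha\rangle\qquad\text{for }\beta\ne\alpha.\tag{5}$$

Index the positions by $B=\{0,\dots,yb-1\}^h$. Since $h^{h/(h-2)}\le4^h$ and $8y\le y^4$,
$$n=(yb)^h\le(2y)^h(hs)^{h/(h-2)}\le y^{4\rho+12}s^{1+2/\rho}=s\,y^{12}\,2^{6\sqrt{\log s\log y}}.$$

For $x\in X^B$ and $w\in\{0,\dots,(y+1)b-1\}^h$, define
$$\sigma_w(x)=\sum_{\beta:\ w-v_\beta\in B}f_\beta(x_{w-v_\beta})\in\mathbb Z_Q .$$
There are $n(1+1/y)^h$ such sums. Let $\mathcal C$ be a largest set on which all of them are constant. Property 1 follows from the pigeonhole principle.

Take distinct $x,x'\in\mathcal C$ and an index $\alpha$. Among the positions where $x$ and $x'$ differ, choose $u$ with maximal $\langle u,v_\alpha\rangle$. Let $w=u+v_\alpha$. By (5), $\langle w-v_\beta,v_\alpha\rangle>\langle u,v_\alpha\rangle$ for all $\beta\ne\alpha$. Thus all terms of $\sigma_w(x)$ and $\sigma_w(x')$ with $\beta\ne\alpha$ agree. The two sums are equal, so $f_\alpha(x_u)=f_\alpha(x'_u)$. $\square$

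### D.2 Construction of the array

Throughout, $q$ is sufficiently large.

*Symbols.* Let $\ell$ be the least power of two with $\ell\ge\log^2q$. Let $m\ge1$ be the largest integer with $\ell^{m+1}\le q$, so that $m\le\log q$. Let $\Gamma$ be the additive group of polynomials of degree less than $m$ over $\mathbb F_\ell$. Put $q_0=\lceil q/\ell^m\rceil\le\ell^2$ and
$$\Sigma=\{1,\dots,q_0\}\times\Gamma,\qquad q\le|\Sigma|\le(1+1/\ell)q .$$
The group $\Gamma$ acts on $\Sigma$ by translating the second coordinate. For $z\in\mathbb F_\ell$, the subgroup $\Gamma_z=\{g:g(z)=0\}$ has index $\ell$. It therefore has $q_0\ell$ orbits on $\Sigma$.

*Blocks.* Let $X_z$ be the set of words over $\Sigma$, of length $q_0\ell^2$, with exactly $\ell$ letters from each orbit of $\Gamma_z$. The *expansion* of $c\in X_z$ is the word $(c_j+g)_{j,\,g\in\Gamma_z}$, which has length $\ell|\Sigma|$.

Let $X=\prod_{z\in\mathbb F_\ell}X_z$, and expand its elements componentwise, to length $\ell^2|\Sigma|$. We have
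$$\log|X|\le q_0\ell^3\log|\Sigma|\le\ell^6 .$$

*Requirements.* A *requirement* is a triple $(i,i',d)$ with $1\le i,i'\le q_0$ and $d\in\Gamma$, where $i\ne i'$ or $d\ne0$. Two words of equal length *meet* it if they display all pairs $((i,g),(i',g+d))$ with $g\in\Gamma$. Words that meet all requirements display all ordered pairs of distinct symbols. The number of requirements is $s\le q_0|\Sigma|\le2\ell^2q$.

*Claim.* Let $\kappa=\binom{2\ell}{\ell}$. For each requirement, $X$ has a partition into classes of size $\kappa^{\ell-m}$, such that the expansions of any two distinct members of a class meet the requirement.

*Proof of the claim.* Define $\tau(i,g)=(i',g+d)$ and $\tau(i',g)=(i,g+d)$, and let $\tau$ fix all other symbols. Since the characteristic is two, $\tau$ is an involution of $\Sigma$. It commutes with the translations.

Call $z$ *good* if $i\ne i'$ or $d(z)\ne0$. At least $\ell-m$ elements $z$ are good. For a good $z$, the involution $\tau$ arranges the $\Gamma_z$-orbits in $\{i,i'\}\times\Gamma$ in pairs $\{O,\tau O\}$ with $O\ne\tau O$.

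Fix a good $z$. Call $c,c'\in X_z$ *equivalent* if $c'_j\in\{c_j,\tau c_j\}$ for all $j$. Within an equivalence class, the $2\ell$ positions with letters in $O\cup\tau O$ are fixed. A member of the class is specified by choosing, independently for each pair of orbits, the $\ell$ positions that carry letters of $O$.

Number these choices by $\mathbb Z_\kappa$. This identifies the equivalence class with a power of $\mathbb Z_\kappa$. Split it into the cosets of the diagonal subgroup, each of size $\kappa$.

Two distinct members $c,c'$ of a coset choose different $\ell$-subsets for every pair of orbits, and neither subset contains the other. Hence, for every orbit $O$ in $\{i,i'\}\times\Gamma$, some position $j$ has $c_j\in O$ and $c'_j=\tau c_j$. The translates by $\Gamma_z$ then display $(a,\tau a)$ for all $a\in O$. The expansions of $c$ and $c'$ therefore meet the requirement.

Use this partition in $\ell-m$ good factors of $X$, and the partition into singletons in the other factors. Two distinct members of a class of the product partition differ in one of the chosen good factors. This proves the claim.

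*The array.* Let $Q=|X|/\kappa^{\ell-m}$. For each requirement $\alpha$, let $f_\alpha:X\to\mathbb Z_Q$ number the classes of its partition. Apply Lemma 7 with $y=\ell^6$. Then
$$n\le q\,2^{O(\sqrt{\log q\,\log\log q})}\qquad\text{and}\qquad h\le\ell/2 .$$
In particular, $(1+1/y)^h\le1+\ell^{-5}$. Using $\log Q\le\ell^6$, $\kappa\ge4^\ell/(2\ell+1)$ and $m/\ell\le1/\log q$, we obtain
$$\log|\mathcal C|\ge n\big((\ell-m)\log\kappa-\ell\big)\ge2\ell^2n\Big(1-O\Big(\frac1{\log q}\Big)\Big).$$

Take the blockwise expansions of the members of $\mathcal C$ as columns, and add one constant row for each symbol. By the claim and property 2 of Lemma 7, this is a covering array over $\Sigma$. It has $L=(n\ell^2+1)|\Sigma|$ rows, where
$$\frac{L}{\log|\mathcal C|}\le\Big(1+O\Big(\frac1{\log q}\Big)\Big)\frac q2,\qquad L\le q^2\,2^{O(\sqrt{\log q\,\log\log q})}.\tag{6}$$

Finally, let $j=\lceil\log p/\log|\mathcal C|\rceil$. The concatenations of $j$ columns form a covering array with $|\mathcal C|^j\ge p$ columns, because two distinct concatenations differ in some component. It has at most $L\log p/\log|\mathcal C|+L$ rows. Together with (6), this proves Lemma 5. $\square$
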